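\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ld}{L^{\dagger}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}

\title{Diagonal of the Laplacian Pseudoinverse from an Edge Stream:\\ Lower Bounds and Matching Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diagonal of the pseudoinverse of a graph Laplacian determines the Kirchhoff index and several centrality measures. Lu, Xu and Zhang estimate it to relative error $\eps$ with $O(\eps^{-2}\log N)$ Laplacian solves on a graph with $N$ nodes. We determine how far the exponent $2$ can be lowered by algorithms that read the graph sequentially. The input is the edge list of a connected simple graph with polynomially bounded integer weights. An algorithm pays for the number of bits that it carries from one edge to the next, summed over its passes, and its computation is free. For small $\eps$, up to polylogarithmic factors and a cap of $N^2$, the optimal cost is $N\eps^{-1}$ with one pass and $N\eps^{-2/3}$ with two. On weighted graphs, more passes do not help. On unweighted graphs, a third pass lowers the cost to $N\eps^{-1/2}$, and more passes do not help. The lower bounds are unconditional, and the algorithms need no expansion assumption. It follows that if the graph is accessed only through solver calls of polynomial precision and passes with nearly linear memory, then the optimal number of these operations is $\eps^{-2/3}$ for weighted graphs and $\eps^{-1/2}$ for unweighted graphs, up to polylogarithmic factors and a cap of $N$.
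\end{abstract}

\noindent\textbf{Keywords:} Laplacian pseudoinverse, node centrality, graph streams, communication lower bounds, spectral sparsification, Laplacian solver

\section{Introduction}

Many electrical properties of a graph are read from the pseudoinverse $\Ld$ of its Laplacian matrix $L$, and for several of them the diagonal is enough. The Kirchhoff index is $N$ times the sum of the diagonal entries~\cite{KR}, and the topological centrality of a node $u$ is $1/\Ld_{uu}$~\cite{RZ}. Sorting the diagonal also gives the ranking of the nodes by current flow closeness~\cite{BF}.

Lu, Xu and Zhang~\cite{LXZ} estimate all these entries to relative error $\eps$ from $O(\eps^{-2}\log N)$ linear systems. Each right-hand side is formed by reading the edges once, and each system is passed to a fast Laplacian solver. The factor $\eps^{-2}$ becomes the main expense when nodes of similar centrality must be told apart. One entry can be found to high precision with a single solve, so one might hope to remove most of this factor.

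Existing lower bounds do not exclude that hope. They concern the resistances of all node pairs, or restrict the algorithm to local exploration, or depend on unproved hypotheses. The diagonal has only $N$ entries, so the size of the output is no obstacle either. To obtain an unconditional answer, we measure the information that an algorithm extracts from the edge list. The \emph{cost} of an algorithm is its memory in bits, summed over its passes (Definition~\ref{def:model}). We do not charge for computation, and we make no claim about running time with random access to the graph.

Our contributions are the following. They are summarized in Table~\ref{tab:main}.
\begin{itemize}
\item We prove that any number of passes requires cost $\Omega(N\eps^{-2/3})$ on weighted graphs and $\Omega(N\eps^{-1/2})$ on unweighted graphs, until these bounds reach $N^2$. They hold even for the mean relative error, the measure used in the experiments of~\cite{LXZ}.
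\item On unweighted graphs, and with the same cap, we prove that one pass requires cost $\Omega(N\eps^{-1})$ and that two passes require cost $\Omega(N\eps^{-2/3})$.
\item We match all these bounds up to polylogarithmic factors. The one-pass algorithm follows quickly from known sketches. The three-pass algorithm rests on a structural property of every unweighted graph: after one coordinate is corrected in each column of $\Ld$, the restrictions of the columns to the nodes of high degree lie close to subspaces of small dimension.
\item For algorithms built from solver calls of polynomial precision and passes with nearly linear memory, we deduce that the exponent $2$ of~\cite{LXZ} can be lowered to $2/3$, or to $1/2$ on unweighted graphs, and no further.
\end{itemize}

\begin{table}[h]
\centering
\caption{Optimal cost of estimating the diagonal of $\Ld$ on connected simple graphs, for small $\eps$ and up to polylogarithmic factors. Each entry is capped at $N^2$.}
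\label{tab:main}
\begin{tabular}{lccc}
\toprule
 & One pass & Two passes & Three or more passes\\
\midrule
Polynomially bounded integer weights & $N\eps^{-1}$ & $N\eps^{-2/3}$ & $N\eps^{-2/3}$\\
Unweighted & $N\eps^{-1}$ & $N\eps^{-2/3}$ & $N\eps^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

This section fixes the notation and the model, and states the published results that we use. The symbols $\Ot$ and $\widetilde\Theta$ hide powers of $\log N$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Graph Laplacian and Resistance Distances}

The input is a connected simple graph on $V=\{1,\dots,N\}$. Its edge weights are positive integers bounded by a fixed polynomial in $N$, which we take to be at least $N$. The strength $s_v=L_{vv}$ is the total weight at $v$, and it equals the degree in an unweighted graph. We write $e_v$ for a standard basis vector, $\one$ for the all-ones vector, and $L^{\dagger/2}$ for the square root of $\Ld$.

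The resistance distance $r_{uv}=(e_u-e_v)^\top\Ld(e_u-e_v)$ is a metric, and adding edges does not increase it. It is at most $2/n$ in a complete graph on at least $n$ nodes, and in a complete bipartite graph with at least $n$ nodes on each side. The entry $\Ld_{uu}$ is the energy of the electrical flow with demand $e_u-\one/N$. The Cauchy--Schwarz inequality and convexity give
\begin{equation}\label{eq:range}
\frac{1}{4L_{uu}}\le\frac{(1-1/N)^2}{L_{uu}}\le \Ld_{uu}\le\max_v r_{uv}.
\end{equation}

For nonempty $U\subseteq V$, a vector $z$ on $U$ has a unique harmonic extension $\Phi z$ to $V$, defined by $(L\Phi z)_v=0$ for $v\notin U$. The matrix $\Phi$ is row-stochastic. The Schur complement $\Sc(L,U)=\Phi^\top L\Phi$ consists of the rows of $L\Phi$ indexed by $U$, and it has rank $|U|-1$. Its quadratic form is the least energy of an extension of $z$, so it is monotone in the semidefinite order $\preceq$.

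\subsection{Model of Computation}

\begin{definition}\label{def:model}
The graph is given as a list in arbitrary order, in which each edge occurs once with its weight. A \emph{pass with $S$ bits} reads the list while keeping a state of $S$ bits. The next state may be any function of the current state, the current edge and its position, the final states of earlier passes, and a random string. The output is a function of the final states and the random string. An algorithm whose passes have $S_1,\dots,S_p$ bits, depending only on $N$ and $\eps$, has \emph{cost} $S_1+\dots+S_p$.
\end{definition}

An ordinary streaming algorithm with $p$ passes and $S$ bits of memory has cost $pS$. An algorithm \emph{$\eps$-approximates the diagonal} if, with probability at least $2/3$, its outputs $\ell_u$ satisfy $|\ell_u-\Ld_{uu}|\le\eps\Ld_{uu}$ for all $u$. Its \emph{mean relative error} is $\frac1N\sum_u|\ell_u-\Ld_{uu}|/\Ld_{uu}$. Throughout, $\eps$ is at most a small absolute constant and $N$ is at least a large one.

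\subsection{Sparsifiers and Random Projections}

\begin{lemma}[\cite{BSS}, with merge-and-reduce as in~\cite{Mc}]\label{lem:sparse}
Let $0<\delta\le1/2$. One deterministic pass with $\Ot(N\delta^{-2})$ bits over a graph, connected or not, produces a reweighted subgraph whose Laplacian $H$ satisfies $(1-\delta)H\preceq L\preceq(1+\delta)H$.
\end{lemma}

\begin{lemma}[\cite{Ding}]\label{lem:foreach}
One pass with $\Ot(N/\eps)$ bits produces a sketch that, for each fixed vector $z$, gives $z^\top Lz$ to relative error $\eps$ with probability at least $9/10$.
\end{lemma}

A \emph{projection with $q$ rows} is a $q\times N$ matrix $G$ whose entries are uniform on $\pm q^{-1/2}$ and four-wise independent. It is specified by $O(\log(qN))$ random bits.

\begin{lemma}[\cite{AGMS}]\label{lem:ams}
For fixed $a,b\in\mathbb R^N$, such a projection satisfies
$\Ex(\ip{Ga}{Gb}-\ip ab)^2\le 2\|a\|^2\|b\|^2/q$.
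\end{lemma}

\subsection{Information and Concentration Inequalities}

Entropy $\Ent$, mutual information $\mathrm I$ and divergence $\mathrm{KL}$ are measured in bits. Suppose that $q$ independent uniform signs $\tau_1,\dots,\tau_q$ are guessed from a random variable $\Pi$ with average success probability at least $0.6$. Then Fano's inequality gives
\begin{equation}\label{eq:fano}
\mathrm I(\tau;\Pi)\ge q/50.
\end{equation}

\begin{lemma}[Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS}]\label{lem:hlps}
Let $(a_l,b_l)$ be independent pairs of uniform signs with $\Ex\,a_lb_l=\rho$. One player holds all the $a_l$ and another holds all the $b_l$. Fix an interactive protocol that exchanges at most $S$ bits in any number of rounds, and let $\mathcal P_\rho$ be the law of its transcript. Then $\mathrm{KL}(\mathcal P_\rho\,\|\,\mathcal P_0)\le\rho^2S$.
\end{lemma}

\begin{lemma}[Small ball inequality~\cite{RV}]\label{lem:ball}
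There is a constant $c_1>0$ with the following property. If $Q$ is an orthogonal projector of rank $r$ on $\mathbb R^n$ and $\mu\in\mathbb R^n$, then at most $2^{n+1-c_1r}$ vectors $x\in\{\pm1\}^n$ satisfy $\|Q(x-\mu)\|^2<r/4$.
\end{lemma}

\section{Related Work}

The algorithm of~\cite{LXZ} adapts the random projection method of Spielman and Srivastava~\cite{SS}. Other estimators of the diagonal sample spanning trees or loop-erased walks~\cite{APGM,Liao}. For the resistances of edges, the dependence of the running time on $\eps$ was improved to $\eps^{-3/2}$ on general graphs~\cite{Chu} and to $\eps^{-1}$ on expanders~\cite{DKS}. The exponent $2/3$ has appeared in the local estimation of one resistance on rapidly mixing graphs~\cite{CWW}. Lower bounds for local queries~\cite{CWY} do not constrain an algorithm that reads every edge. The time lower bounds of~\cite{MNSUW,DKS} assume that triangle detection is hard without fast matrix multiplication.

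The closest results concern space. Jambulapati and Sidford~\cite{JS} gave sketches of $\Ot(N/\eps)$ bits for the quadratic forms of $L$ and $\Ld$. Ding et al.~\cite{Ding} showed that $\widetilde\Theta(N/\eps)$ bits are necessary and sufficient to estimate all pairwise resistances in one pass. We know of no earlier algorithm for the diagonal on general graphs with cost below $N/\eps$. We also know of no earlier multi-pass lower bound for it of the form $N\eps^{-\Omega(1)}$.

Several of our ingredients come from earlier work. Correcting the potentials of a sparsifier is the method of~\cite{JS}. Li and Yang~\cite{LY} estimate the residual energy of such potentials by random projection in order to count spanning trees, and our two-pass algorithm uses the same device. Section~\ref{sec:structure} is motivated by the approximation $r_{uv}\approx 1/s_u+1/s_v$ on well-connected graphs~\cite{LRH}, although it needs no spectral gap. Our model networks are built from signed double covers~\cite{BL}, and they encode versions of the Gap-Hamming problem~\cite{CR}. Rounding a Hadamard transform to signs is borrowed from Forrelation~\cite{Aa}. Lemma~\ref{lem:cov} follows an idea of Vidick~\cite{Vi} and Sherstov~\cite{Sh}.

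\section{Algorithms for Approximating the Diagonal in Few Passes}\label{sec:alg}

In this section we expand $\Ld$ around the pseudoinverse of a sparsifier and estimate the first terms of the expansion. Each algorithm has a parameter $k\ge4$ and cost $\Ot(Nk)$. If $k>N$, we store the whole graph instead, so we assume $k\le N$.

\subsection{Expansion Around a Sparsifier}

Put $\delta=k^{-1/2}$, and suppose that the first pass has produced $H$ as in Lemma~\ref{lem:sparse}. Define
\[
E=H^{\dagger/2}(L-H)H^{\dagger/2},\qquad x_u=H^{\dagger/2}e_u,\qquad R_u=\|x_u\|^2=H^\dagger_{uu}.
\]
Then $\|E\|\le\delta$ and $\Ld=H^{\dagger/2}(I+E)^{-1}H^{\dagger/2}$. Hence $R_u\le\frac32\Ld_{uu}$, and for every $r\ge1$,
\begin{equation}\label{eq:series}
\Bigl|\Ld_{uu}-\sum_{i=0}^{r-1}(-1)^i\,x_u^\top E^ix_u\Bigr|\le2\delta^rR_u.
\end{equation}

Call an object \emph{known} if it is determined by the earlier passes and the random string. For known vectors $a$ and $b$, the number $a^\top Eb$ is a known constant plus
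\[
\sum_{\text{edges }vv'}w_{vv'}\,\ip{x_v-x_{v'}}{a}\,\ip{x_v-x_{v'}}{b},
\]
where $w_{vv'}$ is the edge weight. A pass can therefore evaluate it with one \emph{counter}. The absolute values of the terms add up to at most $\frac32\|a\|\|b\|$. We round each term to a multiple of $N^{-c}\|a\|\|b\|$, so that a counter takes $O(\log N)$ bits. The estimators below use polynomially many normalized counters, in expressions of bounded degree. For a large constant $c$, rounding changes them by at most $N^{-3}R_u$, and we ignore it from now on.

\begin{theorem}\label{thm:two}
The diagonal of a weighted graph can be $\eps$-approximated in one pass at cost $\Ot(N\eps^{-1})$, and in two passes at cost $\Ot(N\eps^{-2/3})$.
\end{theorem}

\begin{proof}
For one pass, use~\eqref{eq:series} with $r=2$ and $k=\Theta(1/\eps)$. We have $x_u^\top Ex_u=z^\top Lz-R_u$ for $z=H^\dagger e_u$, and $z^\top Lz\le\frac32R_u$. The vector $z$ is not random, so the sketch of Lemma~\ref{lem:foreach}, built in the same pass with accuracy $\eps/10$, estimates this term well enough.

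For two passes, use~\eqref{eq:series} with $r=3$. Let $G$ be a projection with $k$ rows. The second pass evaluates $x_u^\top Ex_u$ and $GEx_u$ for all $u$, with $N(k+1)$ counters. The estimate is
\[
R_u-x_u^\top Ex_u+\|GEx_u\|^2.
\]
By Lemma~\ref{lem:ams}, its root mean square error is at most $2\delta^3R_u+\sqrt{2/k}\,\delta^2R_u\le4k^{-3/2}R_u$. Thus a suitable $k=\Theta(\eps^{-2/3})$ gives relative error $\eps$ at each node with probability at least $9/10$.

In both cases, the median of $O(\log N)$ parallel copies is accurate at all nodes with probability at least $1-1/N$.
\end{proof}

\subsection{Structure of Potentials in Unweighted Graphs}\label{sec:structure}

For the rest of this section the graph is unweighted. Our aim is to reduce the error from $k^{-3/2}$ to about $k^{-2}$ at the same cost. The main difficulty is the quadratic term $\|Ex_u\|^2$.

We change the first pass slightly. It counts the degrees, and it stores an edge exactly if one endpoint has occurred in fewer than $k$ earlier edges. At most $Nk$ edges are stored. The other edges go to the algorithm of Lemma~\ref{lem:sparse}, and $H$ is the Laplacian of the stored edges together with that sparsifier. All the relations above still hold. In addition, $L-H$ is now supported on $V_k\times V_k$, where
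\[
V_d=\{v\in V:s_v>d\}\qquad(1\le d\le k).
\]
If $|V_k|\le1$, then $H=L$ and we are done, so assume otherwise.

Let $P_d$ be the orthogonal projector onto
\[
\mathcal X_d=\{H^{\dagger/2}b:\ b\perp\one,\ b\text{ is supported on }V_d\},
\]
and put $P=P_k$. Then $PP_d=P$ and $E=PE=EP$. Define
\[
f_v=H^{1/2}e_v/\sqrt{s_v},\qquad g_v=f_v/\sqrt{s_v}.
\]
The vector $g_v$ represents the potential that equals $1/s_v$ at $v$ and vanishes elsewhere. For $b\perp\one$ we have $\ip{H^{1/2}e_v}{H^{\dagger/2}b}=b_v$, so $Pg_v=0$ for $v\notin V_k$. From $H_{vv}\le2s_v$ and~\eqref{eq:range} applied to $H$, we get
\begin{equation}\label{eq:norms}
\|f_v\|^2\le2,\qquad 1/s_v\le8R_v,\qquad \|g_v\|^2\le16R_v.
\end{equation}
Let $F_d$ be the matrix with columns $P_df_v$ for $v\in V_d$, and let $T_d=F_dF_d^\top$. The next lemma says that $T_d$ is close to the identity on $\mathcal X_d$ in most directions. It is the step that needs unit weights.

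\begin{lemma}\label{lem:frame}
For $1\le d\le k$, the range of $T_d$ is $\mathcal X_d$, and
\[
\|F_d\|\le2,\qquad \|P_d-T_d\|_F^2\le25N/d.
\]
\end{lemma}

\begin{proof}
Let $D=\diag(s_v:v\in V_d)$, and let $\Phi$ be the harmonic extension matrix of $L$ from $V_d$. Let $\Psi$ be the $V_d\times V$ matrix with $\Psi_{vv'}=1/s_v$ if $vv'$ is an edge and $0$ otherwise. Then $\Sc(L,V_d)=D(I-\Psi\Phi)$. So the symmetric matrix
\[
A=I-D^{-1/2}\Sc(L,V_d)D^{-1/2}
\]
is similar to the stochastic matrix $\Psi\Phi$, and $\|A\|\le1$. The $N\times N$ matrix $\Phi\Psi$ is also stochastic. Its entries are averages of entries of $\Psi$, so they are at most $1/d$. Therefore
\[
\|A\|_F^2=\Tr\bigl((\Psi\Phi)^2\bigr)=\Tr\bigl((\Phi\Psi)^2\bigr)\le N/d.
\]

Now let $h_v$ be the harmonic extension, with respect to $H$, of the indicator of $v$ in $V_d$. The vector $H^{1/2}h_v=H^{\dagger/2}Hh_v$ lies in $\mathcal X_d$. The vector $H^{1/2}(e_v-h_v)$ is orthogonal to $\mathcal X_d$, because $e_v-h_v$ vanishes on $V_d$. Hence
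\begin{equation}\label{eq:harm}
P_df_v=H^{1/2}h_v/\sqrt{s_v},\qquad F_d^\top F_d=D^{-1/2}\Sc(H,V_d)D^{-1/2}.
\end{equation}
This matrix has rank $|V_d|-1=\dim\mathcal X_d$, which identifies the range of $T_d$. By monotonicity of Schur complements,
\[
(1-\delta)F_d^\top F_d\preceq I-A\preceq(1+\delta)F_d^\top F_d.
\]
It follows that $\|F_d^\top F_d\|\le4$ and $\|I-A-F_d^\top F_d\|\le4\delta$. Since $\delta\le d^{-1/2}$,
\[
\|I-F_d^\top F_d\|_F\le\sqrt{N/d}+4\delta\sqrt N\le5\sqrt{N/d}.
\]
The matrices $T_d$ and $F_d^\top F_d$ have the same nonzero eigenvalues, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:low}
For $1\le d\le k$ there is a known subspace $\mathcal W_d$ of dimension at most $100N/d+1$ such that
\begin{gather}
\dist(P_dx_u,\mathcal W_d)^2\le2/d\quad\text{for every }u\in V,\label{eq:lowa}\\
\sum_{u\in V_d}s_u\dist\bigl(P_d(x_u-g_u),\mathcal W_d\bigr)^2\le50N/d.\label{eq:lowb}
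\end{gather}
\end{lemma}

\begin{proof}
Keep $D$ and $h_v$ from the previous proof. Let $\mu_u=(h_v(u))_{v\in V_d}$, which is a probability vector, and let $\bar\mu=\frac1N\sum_u\mu_u$. By~\eqref{eq:harm}, $F_d^\top x_u=D^{-1/2}(\mu_u-\bar\mu)$.

Let $Q$ project onto the eigenvectors of $T_d$ with eigenvalue at least $1/2$, and put $J=QT_d^\dagger F_d$. Then $JJ^\top=QT_d^\dagger\preceq2I$ and
\[
Qx_u=JF_d^\top x_u=JD^{-1/2}(\mu_u-\bar\mu).
\]
Let $\mathcal W_d$ be spanned by $JD^{-1/2}\bar\mu$ and the range of $P_d-Q$. By Lemma~\ref{lem:frame}, that range has dimension at most $100N/d$. Modulo $\mathcal W_d$ we have $P_dx_u\equiv JD^{-1/2}\mu_u$. Since $\|D^{-1/2}\mu_u\|^2\le1/d$, this proves~\eqref{eq:lowa}.

For $u\in V_d$ we have $\mu_u=e_u$, and so $\sqrt{s_u}\,P_d(x_u-g_u)\equiv(J-QF_d)e_u$. The sum in~\eqref{eq:lowb} is therefore at most
\[
\|J-QF_d\|_F^2=\sum_{\lambda\ge1/2}\frac{(1-\lambda)^2}{\lambda}\le\frac{50N}{d},
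\]
where $\lambda$ runs over the eigenvalues of $T_d$.
\end{proof}

We next turn these estimates into a bound that holds at every node. Put $y_u=P(x_u-g_u)$.

\begin{lemma}\label{lem:width}
For $1\le t\le k$ there is a known subspace $\mathcal U_t$ of dimension $O(N/t)$ such that
\begin{equation}\label{eq:width}
\dist(y_u,\mathcal U_t)^2\le
\begin{cases}
25R_u\,t/k,&u\in V_k,\\
25R_u\sqrt{t/k},&u\notin V_k.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $d=\sqrt{tk}$, so that $t\le d\le k$. Start from $\mathcal W_k+P\mathcal W_d$, which has dimension $O(N/t)$. We distinguish three cases, and use $1/s_u\le8R_u$ in each.
\begin{enumerate}
\item Let $u\in V_k$. By~\eqref{eq:lowb} with parameter $k$, all but $50N/t$ such nodes satisfy $s_u\dist(y_u,\mathcal W_k)^2\le t/k$.
\item Let $u\in V_d\setminus V_k$. Use~\eqref{eq:lowb} with parameter $d$ and apply the contraction $P$. All but $50N/t$ such nodes satisfy $s_u\dist(y_u,P\mathcal W_d)^2\le t/d=\sqrt{t/k}$.
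\item Let $u\notin V_d$. Then $y_u=Px_u$, and~\eqref{eq:lowa} with parameter $k$ gives $s_u\dist(y_u,\mathcal W_k)^2\le2d/k=2\sqrt{t/k}$.
\end{enumerate}
Adding the vectors $y_u$ of the at most $100N/t$ exceptional nodes gives $\mathcal U_t$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $k$ be a power of two, and let $t$ range over $1,2,4,\dots,k$. There are known subspaces $\mathcal V_t$ of dimension $O(N/t)$, and known vectors $a_{u,t}\in\mathcal V_t$ and $b_{u,t}$, such that for every node $u$,
\[
\|Ex_u\|^2=\|Eg_u\|^2+\sum_t\ip{Ea_{u,t}}{Eb_{u,t}},
\qquad
\|a_{u,t}\|\,\|b_{u,t}\|=O\bigl(R_u\sqrt{t/k}\bigr).
\]
\end{lemma}

\begin{proof}
We may take $\mathcal U_1=\mathbb R^N$. Put also $\mathcal U_{2k}=\{0\}$. This space satisfies~\eqref{eq:width}, since $\|y_u\|^2\le25R_u$ by~\eqref{eq:norms}. Let $z_{u,t}$ be $Pg_u$ plus the component of $y_u$ orthogonal to $\mathcal U_t$. Then $z_{u,1}=Pg_u$ and $z_{u,2k}=Px_u$. Define
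\[
a_{u,t}=z_{u,2t}-z_{u,t},\qquad b_{u,t}=z_{u,2t}+z_{u,t},\qquad \mathcal V_t=\mathcal U_t+\mathcal U_{2t}.
\]
We have $\ip{Ea_{u,t}}{Eb_{u,t}}=\|Ez_{u,2t}\|^2-\|Ez_{u,t}\|^2$. The sum telescopes, and $EP=E$ gives the identity. If $u\in V_k$, then~\eqref{eq:norms} and~\eqref{eq:width} give $\|a_{u,t}\|=O(\sqrt{R_ut/k})$ and $\|b_{u,t}\|=O(\sqrt{R_u})$. If $u\notin V_k$, then $Pg_u=0$, and both norms are $O(\sqrt{R_u}\,(t/k)^{1/4})$.
\end{proof}

\subsection{Three-Pass Algorithm for Unweighted Graphs}

A projection with many rows is affordable on a subspace of small dimension, because all nodes share it. Together with Lemma~\ref{lem:split}, this gives the following result.

\begin{theorem}\label{thm:three}
The diagonal of an unweighted graph can be $\eps$-approximated in three passes at cost $\Ot(N\eps^{-1/2})$.
\end{theorem}

\begin{proof}
Use~\eqref{eq:series} with $r=4$, whose remainder is at most $2k^{-2}R_u$. The second pass evaluates the linear term with one counter per node. We split the quadratic term by Lemma~\ref{lem:split}, and estimate each remaining term with root mean square error $O(k^{-2}R_u)$.

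\emph{The cubic term.} Let $G$ be a projection with $k$ rows. The second pass stores $GE$ in $Nk$ counters. The vector $(GE)^\top GEx_u$ is then known, so the third pass evaluates $\ip{GEx_u}{GE^2x_u}$ with one counter per node. By Lemma~\ref{lem:ams}, this estimates $x_u^\top E^3x_u$ with error $O(\delta^3R_u/\sqrt k)=O(k^{-2}R_u)$.

\emph{The terms $\ip{Ea_{u,t}}{Eb_{u,t}}$.} Let $G_t$ be a projection with $tk$ rows. The second pass evaluates $G_tE$ on an orthonormal basis of $\mathcal V_t$, with $tk\cdot O(N/t)=O(Nk)$ counters. The vector $G_t^\top G_tEa_{u,t}$ is then known, so the third pass evaluates $\ip{G_tEa_{u,t}}{G_tEb_{u,t}}$ with one counter per node. The error is
\[
O\Bigl(\delta^2R_u\sqrt{t/k}\big/\sqrt{tk}\Bigr)=O(k^{-2}R_u).
\]

\emph{The term $\|Eg_u\|^2$.} It vanishes for $u\notin V_k$, and it equals $\|Ef_u\|^2/s_u$ for $u\in V_k$. By~\eqref{eq:norms}, it suffices to estimate $\|Ef_u\|^2$ with error $O(k^{-2})$. Writing $P=T_k+(P-T_k)$ and using $H^{1/2}EH^{1/2}=L-H$, we obtain
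\begin{equation}\label{eq:spike}
\|Ef_u\|^2=\sum_{v\in V_k}\frac{(L_{uv}-H_{uv})^2}{s_us_v}+\ip{Ef_u}{(P-T_k)Ef_u}.
\end{equation}
In the sum, the term $v=u$ is known. Every other nonzero term belongs to an edge $uv$, and it can be evaluated when that edge arrives. The second pass thus computes the sum with one counter per node.

For the last term of~\eqref{eq:spike}, put $\beta_u=\|(P-T_k)Ef_u\|^2$. Lemma~\ref{lem:frame} gives
\[
\sum_{u\in V_k}\beta_u=\|(P-T_k)EF_k\|_F^2\le\frac{25N}{k}\cdot\delta^2\cdot4=\frac{100N}{k^2}.
\]
By Lemma~\ref{lem:ams} and medians, the second pass finds numbers $\tilde\beta_u\in[\beta_u/2,2\beta_u]$ with $O(\log N)$ counters per node, except with probability $1/(2N)$. The third pass uses a fresh projection $G'_u$ with $q_u=1+\lceil2k^3\tilde\beta_u\rceil$ rows, and evaluates $G'_uEf_u$ and $G'_u(P-T_k)Ef_u$. This takes $2\sum_uq_u=O(Nk)$ counters; if the estimates $\tilde\beta_u$ fail and exceed this budget, the algorithm stops. The inner product of the two projected vectors has mean square error at most $2\cdot2\delta^2\beta_u/q_u\le4k^{-4}$.

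There are $O(\log k)$ terms, so the total root mean square error is $O(k^{-2}R_u\log k)$. Take $k$ to be a power of two of order $\sqrt{\eps^{-1}\log N}$, with a large constant. Each node then has relative error at most $\eps$ with probability at least $9/10$. The median of $O(\log N)$ parallel copies, which share $H$ and the $\tilde\beta_u$, is accurate at all nodes with probability at least $1-1/N$.
\end{proof}

Algorithm~\ref{alg:three} lists the steps of one copy.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Three-pass estimation of the diagonal}\label{alg:three}
\KwIn{the edge list of a connected unweighted simple graph, and a power of two $k$}
\KwOut{an estimate of $\Ld_{uu}$ for every node $u$}
\textbf{Pass 1:} compute the degrees and the sparsifier $H$\;
\textbf{Pass 2:} compute $x_u^\top Ex_u$, $GE$, $G_tE$ on $\mathcal V_t$, the sum in~\eqref{eq:spike}, and $\tilde\beta_u$\;
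\textbf{Pass 3:} estimate $x_u^\top E^3x_u$, each $\ip{Ea_{u,t}}{Eb_{u,t}}$, and the last term of~\eqref{eq:spike}\;
\Return the resulting estimates of $R_u-x_u^\top Ex_u+\|Ex_u\|^2-x_u^\top E^3x_u$\;
\end{algorithm}

\section{Lower Bounds from Model Networks}

In this section we construct two families of networks whose diagonal entries have explicit expansions. The first gives lower bounds for any number of passes. The second gives stronger bounds for unweighted graphs with one or two passes.

Both families use the following construction. Let $\Sigma$ be a symmetric integer matrix with zero diagonal. The network $\mathcal C(\Sigma,c)$ has two nodes $i^+$ and $i^-$ for each index $i$. If $\Sigma_{ij}>0$, it has the edges $i^+j^+$ and $i^-j^-$. If $\Sigma_{ij}<0$, it has the edges $i^+j^-$ and $i^-j^+$. These edges have weight $|\Sigma_{ij}|$. There are also $c\ge1$ \emph{core} nodes, each joined by unit edges to all the nodes $i^\pm$.

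\begin{lemma}\label{lem:cover}
Let $K=\diag\bigl(c+\sum_j|\Sigma_{ij}|\bigr)-\Sigma$. Then $K\succeq cI$, and in $\mathcal C(\Sigma,c)$,
\[
\Ld_{i^+i^+}=\Ld_{i^-i^-}=\gamma_i+\tfrac12(K^{-1})_{ii},
\qquad
\Ld_{i^+j^+}-\Ld_{i^-j^+}=(K^{-1})_{ij},
\]
where $\gamma_i$ does not depend on the signs of the entries of $\Sigma$.
\end{lemma}

\begin{proof}
The bound on $K$ follows from diagonal dominance. Exchanging every $i^+$ with $i^-$ is an automorphism, so $L$ preserves the symmetric vectors and the antisymmetric vectors. Its action on the former depends only on $c$ and the numbers $|\Sigma_{ij}|$. On the latter it acts as $K$ in the orthonormal basis $(e_{i^+}-e_{i^-})/\sqrt2$. Splitting the standard basis vectors into these two parts gives both formulas.
\end{proof}

We also use the identities, valid for $s\ne0$ and $Q=(sI-\Gamma)^{-1}$,
\begin{equation}\label{eq:res}
sQ=I+\Gamma Q,\qquad s^2Q=sI+\Gamma+\Gamma Q\Gamma.
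\end{equation}

\subsection{Tripartite Networks and Any Number of Passes}

\subsubsection{Construction and input distribution}

Let $n\le N/7$ be a power of two. Put $m=\lfloor(N-n)/(6n)\rfloor$ and $c=N-6nm$, so that $n\le c<7n$ and $N<13nm$. The \emph{tripartite network} is $\mathcal C(\Sigma,c)$, where $\Sigma$ is block diagonal with $m$ blocks of the form
\[
\begin{pmatrix}0&X&Y\\X^\top&0&Z\\Y^\top&Z^\top&0\end{pmatrix},
\qquad X,Y\in\{\pm1\}^{n\times n}.
\]
The matrices $X$ and $Y$ vary from block to block, while $Z$ is fixed. In the \emph{weighted} version, $Z=nI$. In the \emph{unweighted} version, $Z$ is the Hadamard matrix $Z_{\alpha\beta}=(-1)^{\alpha\cdot\beta}$, indexed by binary vectors. Thus $ZZ^\top=Z^\top Z=\zeta I$, with $\zeta=n^2$ or $\zeta=n$ respectively. Put $\Lambda=\sqrt{n\zeta}$.

The network is simple and has $N$ nodes. Every node outside the core has strength $s=2n+c$, which lies in $[3n,9n)$. The edges at the core form a spanning complete bipartite graph, so~\eqref{eq:range} gives $\Ld_{uu}\le2/n$ for all $u$.

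Let $i$ range over the $nm$ rows of the matrices $X$. In this subsection, $x_i$ and $y_i$ denote row $i$ of $X$ and of $Y$, viewed as column vectors. Put $C=18\cdot10^4$ and $\rho=C/\sqrt n$, and assume $n\ge C^2$. Independently for each $i$, draw a uniform sign $\tau_i$, and draw $a_i,b_i\in\{\pm1\}^n$ whose coordinate pairs are as in Lemma~\ref{lem:hlps}. Set
\[
x_i=\tau_ia_i,\qquad y_i=\operatorname{sign}(Z^\top b_i),
\]
where zeros are resolved by independent fair coins.

\subsubsection{Expansion of the diagonal entries}

\begin{lemma}\label{lem:signal}
There are numbers $\gamma'_i$, independent of all the random choices, such that for each $i$, with probability at least $0.97$,
\[
\tau_i\bigl(\Ld_{i^+i^+}-\gamma'_i\bigr)\ge\Lambda/s^4.
\]
\end{lemma}

\begin{proof}
Work in one block. By block inversion, the upper left $n\times n$ part of $K^{-1}$ is $Q=(sI-\Gamma)^{-1}$, where
\[
\Gamma=\begin{pmatrix}X&Y\end{pmatrix}B\begin{pmatrix}X&Y\end{pmatrix}^{\!\top},
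\qquad
B=\frac1{s^2-\zeta}\begin{pmatrix}sI&Z\\Z^\top&sI\end{pmatrix}.
\]
Here $0\preceq Q\preceq I/n$ and $\|B\|=1/(s-\sqrt\zeta)\le1/(2n)$. We have $\Gamma_{ii}=(2ns+2x_i^\top Zy_i)/(s^2-\zeta)$. So Lemma~\ref{lem:cover} and~\eqref{eq:res} give
\begin{equation}\label{eq:tri}
\Ld_{i^+i^+}=\gamma'_i+\frac{x_i^\top Zy_i+\eta_i}{s^2(s^2-\zeta)},
\qquad
0\le\eta_i\le\frac{s^2}{2n}\|\Gamma e_i\|^2,
\end{equation}
with $\gamma'_i=\gamma_i+\frac1{2s}+\frac n{s(s^2-\zeta)}$.

To bound $\eta_i$, we first check that $\Ex\,y_jy_j^\top=I$. This is clear for $Z=nI$. For the Hadamard matrix, translate the indices of $b_j$ by a binary vector $\alpha$. This preserves the law of $b_j$ and multiplies coordinate $\beta$ of $Z^\top b_j$ by $(-1)^{\alpha\cdot\beta}$. Any two distinct coordinates receive opposite signs for some $\alpha$, so the corresponding entries of $y_j$ are uncorrelated.

It follows that the second moment matrix of $(x_j,y_j)$ is at most $2I$. Distinct rows are independent, so $\Ex\,\Gamma_{ij}^2\le2\cdot2n\|B\|^2\le1/n$ for $j\ne i$. Also $|\Gamma_{ii}|\le1$. Hence $\Ex\|\Gamma e_i\|^2\le2$ and $\Ex\,\eta_i\le81n\le81\Lambda$. With probability at least $0.99$, we have $\eta_i\le8100\Lambda$.

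Given $\tau_i$, $b_i$ and $y_i$, the variable $\tau_ix_i^\top Zy_i=a_i^\top Zy_i$ has mean $\rho\|Z^\top b_i\|_1$ and variance at most $\|Zy_i\|^2=\Lambda^2$. It is within $10\Lambda$ of this mean with probability at least $0.99$.

Finally, $z=Z^\top b_i$ satisfies $\|z\|^2=n\zeta$ and $\Ex\|z\|_4^4\le3n\zeta^2$. By the inequalities of H\"older and Markov, with probability at least $0.99$,
\[
\|z\|_1\ge\|z\|^3/\|z\|_4^2\ge n\sqrt\zeta/18,
\]
and then $\rho\|z\|_1\ge10^4\Lambda$. When all three events occur, $\tau_i(x_i^\top Zy_i+\eta_i)\ge\Lambda$, and the claim follows from~\eqref{eq:tri}.
\end{proof}

\subsubsection{Lower bound}

\begin{theorem}\label{thm:any}
Consider an algorithm with any number of passes whose mean relative error is at most $\eps$ with probability at least $2/3$.
\begin{enumerate}
\item If this holds on all $N$-node graphs with integer weights at most $N$, then the cost is $\Omega(N\min\{N,\eps^{-2/3}\})$.
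\item If this holds on all unweighted $N$-node graphs, then the cost is $\Omega(N\min\{N,\eps^{-1/2}\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the corresponding version of the tripartite network. Take the largest power of two $n\le N/7$ for which
\[
\eps\le\frac{\Lambda}{2600\cdot9^4\,n^3}.
\]
The ratio $\Lambda/n^3$ is $n^{-3/2}$ in the weighted version and $n^{-2}$ in the unweighted version. So it suffices to show that the cost $S$ is $\Omega(Nn)$. Our standing assumptions on $\eps$ and $N$ ensure $n\ge C^2$.

Guess $\tau_i$ to be the sign of $\ell_{i^+}-\gamma'_i$. When the algorithm succeeds, at most $N/1300\le nm/100$ nodes have relative error $1300\eps$ or more. At all other nodes the absolute error is less than $2600\eps/n\le\Lambda/s^4$. By Lemma~\ref{lem:signal}, the average success probability of the guesses is at least $2/3-0.01-0.03>0.6$.

Let $\omega$ consist of the random string of the algorithm and the coins used for zeros. One player holds the $x_i$, another holds the $b_i$, and both know $\omega$. List the fixed edges and the edges of the matrices $X$ first, and the edges of the matrices $Y$ last. The players simulate each pass by sending its state twice. This gives a transcript $\Pi$ of $2S$ bits, which together with $\omega$ determines the output.

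Fix $\omega$ and $\tau$, and regard this as a protocol on the inputs $(a_i)$ and $(b_i)$. At correlation zero, its transcript has a law $\mathcal P_{0,\omega}$ that does not depend on $\tau$, because the $x_i$ are then uniform and independent of the $b_i$. By~\eqref{eq:fano} and Lemma~\ref{lem:hlps},
\[
\frac{nm}{50}\le\mathrm I(\tau;\Pi\mid\omega)
\le\Ex_{\tau,\omega}\,\mathrm{KL}\bigl(\mathcal P_{\Pi\mid\tau,\omega}\,\|\,\mathcal P_{0,\omega}\bigr)
\le\frac{2C^2S}{n}.
\]
Hence $S=\Omega(n^2m)=\Omega(Nn)$.
\end{proof}

\subsection{Gated Networks and Few Passes}

\subsubsection{Construction and properties}

Let $n\le N/8$ be a large multiple of $4$, and let $m=\lfloor(N-n)/(7n)\rfloor$. The \emph{gated network} contains $m$ disjoint blocks $\mathcal C(\Sigma,n)$, each with $7n$ nodes, where
\[
\Sigma=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},
\qquad
W=\begin{pmatrix}X\\Y\end{pmatrix},
\qquad X,Y\in\{\pm1\}^{n\times n}.
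\]
All signs in all blocks are independent and uniform. The indices of $\Sigma$ are the rows and the columns of $W$. The remaining $N-7nm\ge n$ nodes form a clique. We choose an index $j$, and in each block we join the node $j^+$, called the \emph{gate}, to every node of the clique.

This network is simple, connected and unweighted, and $nm=\Theta(N)$. Resistances are at most $2/n$ inside each block, and also among the gates and the clique nodes. The triangle inequality and~\eqref{eq:range} give $\Ld_{uu}\le6/n$.

\subsubsection{Expansion of the diagonal entries}

For a row $i$ of $W$ in a given block, define
\[
\Delta_i=\frac{\Ld_{i^-i^-}-\Ld_{i^+i^+}}{2(1-7n/N)}.
\]
Since $7n/N\le7/8$, an $\eps$-approximation of the diagonal gives $\Delta_i$ to within $48\eps/n$.

\begin{lemma}\label{lem:gate}
If $j$ is a column of $W$, then $\Ex\,|6n^2\Delta_i-W_{ij}|\le n^{-1/2}$. If $j\ne i$ is a row of $W$, then $\Ex\,|12n^3\Delta_i-(WW^\top)_{ij}|\le1$.
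\end{lemma}

\begin{proof}
Let $L_0$ be the Laplacian of the block alone, and put $\nu=1-7n/N$. For $u$ in the block, the flow with demand $e_u-\one/N$ sends $\nu$ units out through the gate. Its energy outside the block does not depend on $u$. Its energy inside the block is
\[
(e_u-\nu e_{j^+})^\top L_0^\dagger(e_u-\nu e_{j^+}),
\]
since $L_0^\dagger$ annihilates constant vectors. Subtracting the values at $u=i^-$ and $u=i^+$, and using Lemma~\ref{lem:cover}, we find
\[
\Delta_i=(K^{-1})_{ij},\qquad K=\begin{pmatrix}2nI&-W\\-W^\top&3nI\end{pmatrix}.
\]

Put $\Gamma=WW^\top/(3n)$ and $Q=(2nI-\Gamma)^{-1}$. The upper blocks of $K^{-1}$ are $Q$ and $QW/(3n)$. We have $\|Q\|\le1/n$ and
\[
\Ex\|\Gamma e_i\|^2=\frac{n^2+(2n-1)n}{9n^2}\le\frac13.
\]
If $j$ is a column, then~\eqref{eq:res} gives $6n^2\Delta_i-W_{ij}=(\Gamma QW)_{ij}$, whose absolute value is at most $\|\Gamma e_i\|\sqrt{2/n}$. If $j\ne i$ is a row, then it gives $12n^3\Delta_i-(WW^\top)_{ij}=3n(\Gamma Q\Gamma)_{ij}$, whose absolute value is at most $3\|\Gamma e_i\|\|\Gamma e_j\|$. Taking expectations completes the proof.
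\end{proof}

\subsubsection{Lower bounds}

We place the edges from the gates to the clique at the end of the list. The first pass then has to summarize $W$ before it learns $j$. For two passes we need one more lemma.

\begin{lemma}\label{lem:cov}
There is a constant $\alpha>0$ such that the following holds for all large multiples $n$ of $4$. If two random vectors in $\{\pm1\}^n$ each have entropy at least $(1-\alpha)n$, then their covariance matrices $C_1$ and $C_2$ satisfy $\Tr(C_1C_2)\ge n/128$.
\end{lemma}

\begin{proof}
Let $x$ be one of the vectors, with mean $\mu$. Suppose that its covariance matrix has $n/4$ eigenvalues below $1/8$, and let $Q$ project onto the corresponding eigenvectors. Then $\Ex\|Q(x-\mu)\|^2<n/32$, so $\|Q(x-\mu)\|^2<n/16$ with probability at least $1/2$. By Lemma~\ref{lem:ball}, this event contains at most $2^{n+1-c_1n/4}$ points. Hence $\Ent(x)\le n+2-c_1n/8$, which is impossible for $\alpha=c_1/16$ and large $n$.

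Thus $C_1\succeq Q_1/8$ and $C_2\succeq Q_2/8$ for orthogonal projectors $Q_1$ and $Q_2$ of rank at least $3n/4$. Their ranges share a subspace of dimension $n/2$, so $\Tr(Q_1Q_2)\ge n/2$.
\end{proof}

\begin{theorem}\label{thm:few}
Suppose that an algorithm $\eps$-approximates the diagonal on all unweighted $N$-node graphs.
\begin{enumerate}
\item If it makes one pass, then its cost is $\Omega(N\min\{N,\eps^{-1}\})$.
\item If it makes two passes, then its cost is $\Omega(N\min\{N,\eps^{-2/3}\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
List the fixed edges, then the edges of the matrices $X$, then those of the matrices $Y$, and finally the edges from the gates to the clique. Let $\omega$ be the random string. In each part we show that the cost $S$ is $\Omega(n^2m)=\Omega(Nn)$.

\emph{One pass.} Take the largest admissible $n$ with $\eps\le1/(576n)$. The state just before the last group of edges does not depend on $j$. From this state and $\omega$, we can finish the run for any column $j$. A successful run gives $6n^2\Delta_i$ to within $288\eps n\le1/2$. By Lemma~\ref{lem:gate}, the sign of this estimate equals $W_{ij}$ with probability at least $2/3-2n^{-1/2}\ge0.6$. This holds for each of the $2n^2m$ entries, so~\eqref{eq:fano} gives $S\ge n^2m/25$.

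\emph{Two passes.} By taking medians of a constant number of parallel copies, we may assume that the failure probability is at most $10^{-9}$. Take the largest admissible $n$ with $576\eps n^2\le\sqrt n/200$. Let $j$ be a uniformly random row index of $Y$, independent of everything else.

Fix a block and a row $i$ of its matrix $X$. Let $x$ be that row, and let $y$ be row $j$ of $Y$ in the same block. By Lemma~\ref{lem:gate}, the output gives $\ip xy$ to within $\sqrt n/100$, except with probability at most $10^{-9}+200n^{-1/2}\le2\cdot10^{-9}$. Truncate this estimate to the interval $[-100\sqrt n,100\sqrt n]$, and call the result $\xi$. Truncating $\ip xy$ to the same interval changes it by at most $\ip xy^2/(100\sqrt n)$, and $\Ex\ip xy^4\le3n^2$. Therefore
\begin{equation}\label{eq:mse}
\bigl(\Ex(\xi-\ip xy)^2\bigr)^{1/2}
\le\Bigl(\frac1{100}+200\sqrt{2\cdot10^{-9}}+\frac{\sqrt3}{100}\Bigr)\sqrt n
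<\frac{\sqrt n}{16}.
\end{equation}

We show that~\eqref{eq:mse} fails for some block and row if $S\le\alpha n^2m/10$. Write $\mathbf X$ and $\mathbf Y$ for the collections of all matrices $X$ and $Y$. Let $M_1$ and $M_2$ be the states of the first pass after $\mathbf X$ and after $\mathbf Y$. Let $M_3$ be the state of the second pass after $\mathbf X$. The final state of the first pass is determined by $(\omega,M_2,j)$. Hence the three states have the form
\[
M_1=M_1(\omega,\mathbf X),\qquad M_2=M_2(\omega,M_1,\mathbf Y),\qquad M_3=M_3(\omega,M_2,j,\mathbf X).
\]
Put $\Pi=(\omega,j,M_1,M_2,M_3)$. The output is a function of $(\Pi,\mathbf Y)$. Fixing $\Pi$ imposes separate conditions on $\mathbf X$ and $\mathbf Y$, so they are independent given $\Pi$.

By subadditivity of entropy, the sum of $n-\Ent(x\mid\Pi)$ over all $nm$ rows of $\mathbf X$ is at most $3S$. The conditional law of $\mathbf Y$ given $\Pi$ depends only on $(\omega,M_1,M_2)$, and $j$ is independent of these variables. The sum of the entropy deficits of all rows of $\mathbf Y$, given $(\omega,M_1,M_2)$, is at most $2S$. Averaging over $j$, the sum of $n-\Ent(y\mid\Pi)$ over the $m$ blocks is at most $2S/n$. So there are a block and a row $i$ with
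\[
\bigl(n-\Ent(x\mid\Pi)\bigr)+\bigl(n-\Ent(y\mid\Pi)\bigr)\le\frac{5S}{nm}\le\frac{\alpha n}2.
\]
By Markov's inequality, with probability at least $1/2$ over $\Pi$, both conditional laws have entropy at least $(1-\alpha)n$.

Let $C_x$ and $C_y$ be the covariance matrices of $x$ and $y$ given $\Pi$. Given $(\Pi,\mathbf Y)$, the estimate $\xi$ is fixed and $\ip xy$ has variance $y^\top C_xy$. Lemma~\ref{lem:cov} now gives
\[
\Ex(\xi-\ip xy)^2\ge\Ex\,y^\top C_xy\ge\Ex\Tr(C_xC_y)\ge n/256,
\]
which contradicts~\eqref{eq:mse}.
\end{proof}

Theorems~\ref{thm:two}, \ref{thm:three}, \ref{thm:any} and~\ref{thm:few} together establish every entry of Table~\ref{tab:main}.

\section{Consequences for Solver-Based Algorithms}

We now return to the operations used in~\cite{LXZ}. Fix a sufficiently large constant $c$. A \emph{sweep} is one of the following:
\begin{itemize}
\item a pass with at most $N\log^cN$ bits;
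\item a solver call, which takes a vector $b$ and a tolerance $\theta\ge N^{-c}$, and returns some $z\perp\one$ with $\|L^{1/2}(z-\Ld b)\|\le\theta\|L^{1/2}\Ld b\|$.
\end{itemize}
A \emph{sweep algorithm} accesses the graph only through sweeps, chosen adaptively. Between them it has unlimited memory and computation. It must be correct for every solver that meets the stated guarantee. For $\eps$ at least a fixed inverse power of $N$, the algorithm of~\cite{LXZ} is a sweep algorithm. It uses one pass and one solver call for each of its $O(\eps^{-2}\log N)$ right-hand sides.

\begin{theorem}\label{thm:sweep}
The least number of sweeps needed to $\eps$-approximate the diagonal is $\widetilde\Theta(\min\{N,\eps^{-2/3}\})$ on weighted graphs, and $\widetilde\Theta(\min\{N,\eps^{-1/2}\})$ on unweighted graphs.
\end{theorem}

\begin{proof}
For the lower bounds, we implement a valid solver by passes. An initial pass computes $H$ with $\delta=1/2$. Then
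\[
\Ld b=H^{\dagger/2}\sum_{i\ge0}(-E)^iH^{\dagger/2}b.
\]
The first $O(\log N)$ terms meet the tolerance. Each multiplication by $E$ takes one pass with $N$ counters of $O(\log N)$ bits. An algorithm with $p$ sweeps thus yields an algorithm of cost $\Ot(N(p+1))$, and Theorem~\ref{thm:any} applies.

For the upper bounds, note that $O(N)$ sweeps can read the whole graph. So it suffices to carry out the multi-pass algorithms of Section~\ref{sec:alg} with $\Ot(k)$ sweeps. One sweep finds the strengths and a sparsifier with $\delta=1/2$, which gives all resistances within a constant factor. Keep each edge $uv$ independently with probability $\min\{1,\Theta(k\log N)\,w_{uv}r_{uv}\}$, and divide its weight by that probability. In the unweighted case, raise the probability to $1$ if an endpoint has degree at most $k$. By the sampling theorem of~\cite{SS}, with high probability this keeps $\Ot(Nk)$ edges and gives a Laplacian $H$ with $\delta=k^{-1/2}$. In the unweighted case, $L-H$ is supported on $V_k\times V_k$, as required.

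The coins for this sampling are indexed by node pairs, so the sampled edges can be read in groups of $N$ with $\Ot(k)$ sweeps. Each later pass of Section~\ref{sec:alg} consists of $\Ot(Nk)$ counters that do not interact. It can therefore be divided into $\Ot(k)$ sweeps.
\end{proof}

\section{Conclusions}

We determined, up to polylogarithmic factors, the cost of approximating the diagonal of $\Ld$ from the edge list of a simple graph, for each number of passes. With polynomially bounded weights, the exponent of $1/\eps$ is $1$ for one pass and $2/3$ for two or more. On unweighted graphs it is $1$, $2/3$ and $1/2$ for one, two, and three or more passes. In particular, the $\eps^{-2}$ sweeps of~\cite{LXZ} can be reduced polynomially, but no sweep algorithm has polylogarithmic dependence on both $N$ and $1/\eps$.

Our upper bounds count information and not running time. Two questions remain open. The first is whether the number of sweeps in Theorem~\ref{thm:sweep} can be reached when the memory kept between sweeps is also nearly linear. The second is whether the one-pass cost increases when edges may be deleted from the stream.

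\end{document}
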